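# The Cost of Correlation in Distribution-Free Storage Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks which property of a Markov disturbance makes a distribution-free storage controller lose, and by how much. The known guarantee for the online modified greedy (OMG) algorithm depends on return times, which grow with the number of states. We give two answers. First, for a generalized storage and all chains with a given mixing time, we find the smallest achievable bound on the gap to the standard relaxation. A two-state price process is the worst case. Its value functions define a modified greedy algorithm with a bid–ask spread, which meets the bound for every other chain and cost function. Second, for an ideal storage of large capacity and any fixed chain, one norm of the fundamental matrix determines the worst-case sub-optimality of the best price-curve policy. This holds up to a universal factor in general, and with the exact leading constant for reversible chains with nonnegative eigenvalues.

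## I. Introduction

A storage can be operated without a probabilistic model of prices or demand. The OMG algorithm of Qin, Chow, Yang and Rajagopal [1] does so by valuing stored energy at a price that falls linearly with the storage level. Under i.i.d. disturbances, its sub-optimality is bounded by an explicit constant.

Real disturbances persist and follow daily cycles. For a Markov disturbance, [1, Appendix B] multiplies the main term of the bound by $\mathbb E[\Delta T^2]/\mathbb E[\Delta T]$, where $\Delta T$ is the return time to a reference state. This ratio is at least the reciprocal of that state's stationary probability. A detailed model therefore makes the guarantee vacuous, even if the chain forgets its past in a few steps. We ask what should replace the ratio, and which disturbance is really the worst.

Earlier work falls into two groups. The first assumes that the model is known. Dynamic programming then yields threshold policies for i.i.d. and Markov prices [2], [3], and [2] shows that two-point i.i.d. prices maximize the value of an ideal storage. Recent regret bounds and prophet inequalities [4], [5] concern independent prices with known distributions.

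The second group needs no model, and most of it rests on Lyapunov optimization [6], [7]. Return-time bounds were proved for queueing networks by Huang and Neely [8], who note that they may be loose on large state spaces. Kim and Lee [9] obtain rates in terms of a mixing time, up to constants and logarithms, for constraints that need only hold on average. Asgari and Neely [10] bound the regret against a fixed policy class under adversarial arrivals. To our knowledge, neither the exact dependence of a storage guarantee on correlation nor a matching lower bound for each chain has been obtained.

This paper makes three contributions.

- We determine the exact minimax gap to the relaxation used in [1], over all chains with a given mixing time. The result is non-asymptotic and allows dissipation, asymmetric ramping limits and periodic chains.
- We give an algorithm that attains this value by solving one scalar convex program per period.
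- For ideal storage, we identify a statistic that governs the true sub-optimality on each individual chain. The resulting bound is never worse than the return-time bound, and it can be smaller by an arbitrarily large factor.

Our methodology uses several known ideas. Correcting a Lyapunov function by a solution of Poisson's equation is standard; see [11] for queues. León and Perron [12] showed that a two-state chain is extremal for Hoeffding bounds under a spectral gap constraint. Our mixing time comes from the stopping rules of Lovász and Winkler [13], and one lower bound follows Burkholder's method of special functions [14]. The main new step is Lemma 5, which transfers the Bellman equation of one two-state problem to all other disturbances without loss.

Section II sets up the problem. Section III presents the algorithm and the guarantees, Section IV evaluates them, and Section V concludes. Proofs are in the appendices.

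## II. Problem Formulation

### A. Generalized Storage and Cost Functions

As in [1], the storage level $s_t\in\mathcal S=[S^{\min},S^{\max}]$ and the operation $u_t\in\mathcal U=[U^-,U^+]$ obey
$$s_{t+1}=\lambda s_t+u_t,\qquad \lambda\in(0,1].$$
We assume the controllability condition of [1] in strict form:
$$U^-<(1-\lambda)s<U^+\quad\text{for all }s\in\mathcal S.\tag{1}$$
An *ideal storage of duration $n$* has $\lambda=1$, $\mathcal U=[-1,1]$ and $\mathcal S=[0,n]$.

The stage cost $g_t:\mathcal U\to\mathbb R$ is observed before $u_t$ is chosen. It is convex and uniformly bounded, and its slopes lie in a known interval $[a,b]$ of length $\Delta>0$. With $\ell(d)=\max(ad,bd)$, the slope condition reads
$$g_t(u')\le g_t(u)+\ell(u'-u).\tag{2}$$
The controllable inflow of [1] is covered by minimizing over it first.

### B. Markov Disturbances

Let $\{\omega_t\}_{t\ge0}$ be a stationary irreducible chain on a finite set $\Omega$, with transition matrix $P$ and stationary law $\pi$. Let $\xi_t$ be i.i.d. uniform on $[0,1]$ and independent of the chain. The costs are $g_t=g(\cdot\,;\omega_t,\xi_t)$ for a measurable map $g$, and $(P,g)$ is called an *instance*. A one-state chain gives the i.i.d. model.

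Write $\Pi=\mathbf 1\pi^{\top}$ and
$$N=(I-P+\Pi)^{-1}-I.$$
For an aperiodic chain, $N=\sum_{k\ge1}(P^k-\Pi)$. Let $\langle u,v\rangle=\sum_i\pi_iu_iv_i$, and let $\mathcal B$ be the set of functions $\Omega\to[-1,1]$ with mean zero under $\pi$.

**Definition 1.** The statistics of the chain are
$$\kappa(P)=\max_{i,j}\frac{-N_{ij}}{\pi_j},\qquad \theta=\max_{u,v\in\mathcal B}\langle u,Nv\rangle,\qquad \theta_0=\max_{v\in\mathcal B}\langle v,Nv\rangle.$$

The first is a mixing time. By [13], it is the least expected number of steps, after the first, that a randomized stopping rule needs to produce an exact sample of $\pi$ from the worst initial state. The proofs do not use this interpretation. The statistic $\theta$ is the largest sum of cross-covariances over positive lags, and $\theta_0$ is the largest such sum of autocovariances.

**Lemma 1 (Properties of the Statistics).**

1. Let $\kappa\ge\kappa(P)$, and let $v:\Omega\to[U^-,U^+]$ have mean $m$. Then $z=Nv$ satisfies $z=P(v-m+z)$ and $\kappa(U^--m)\le z\le\kappa(U^+-m)$.
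2. We have $0\le\theta_0\le\theta\le\kappa(P)$. For every reference state, $1+2\theta\le\mathbb E[\Delta T^2]/\mathbb E[\Delta T]$.
3. If $P$ is reversible with nonnegative eigenvalues, then $\theta=\theta_0$.

### C. Optimal Cost and Its Relaxation

Let $\mathcal F_t$ contain the disturbances up to time $t$ and any independent randomization. A feasible policy $\mathcal A$ adapted to $\mathcal F_t$ has cost
$$J^{\mathcal A}=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^Tg_t(u_t).$$
The infimum over all such policies, including those that know the instance, is $J^\star$.

The guarantees of [1] are proved against a relaxation, called **P2**, which constrains only the mean operation. Put $\mathcal M=(1-\lambda)\mathcal S$ and
$$\Phi(m)=\inf\{\mathbb E\,g_1(v):\ v=v(\omega_1,\xi_1)\in\mathcal U,\ \mathbb Ev=m\},\qquad J_{\rm P2}=\min_{m\in\mathcal M}\Phi(m).$$

**Lemma 2 (Relaxation).** We have $J_{\rm P2}\le J^\star$. Let $\mu_t$ be a minimizer of $g_t$, selected by a fixed measurable rule. Then $J_{\rm P2}=\Phi(m^\star)$, where $m^\star$ is the projection of $\mathbb E\mu_1$ onto $\mathcal M$.

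In three cases $m^\star$ is known in advance. It is $0$ if $\lambda=1$. It can be taken as $(1-\lambda)S^{\min}$ if $a\ge0$, and as $(1-\lambda)S^{\max}$ if $b\le0$.

## III. The Minimax Modified Greedy Algorithm

### A. Algorithm

**Input Data.** The minimax modified greedy (MMG) algorithm uses the storage parameters, the interval $[a,b]$, and a number $\kappa\ge\kappa(P)$. It does not observe $\omega_t$.

**Offline Phase.** Fix $m\in\mathcal M$. Let $\alpha_+,\alpha_->0$ be the probabilities with $\sum_j\alpha_jU^j=m$, and put
$$\rho=\frac{\kappa}{1+\kappa},\qquad Q_{ij}=\rho\,\mathbf 1\{i=j\}+(1-\rho)\alpha_j,\qquad i,j\in\{+,-\}.$$
The *reference market* has chain $Q$, with cost $au$ in state $+$ and $bu$ in state $-$. For this chain $N=\kappa(I-\Pi)$, so $\kappa(Q)=\kappa$.

Compute two marginal value curves by iterating
$$q_i(s)=\lambda\sum_jQ_{ij}\,w_j(\lambda s+U^j),\qquad s\in\mathcal S,\tag{3}$$
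starting from $q_\pm\equiv\lambda a$. Here $w_j(x)$ equals $b$ for $x<S^{\min}$, equals $a$ for $x>S^{\max}$, and is the projection of $q_j(x)$ onto $[a,b]$ otherwise. For the limiting curves, define
$$l_j=\inf\big(\{s:q_j(s)\le b\}\cup\{S^{\max}\}\big),\qquad r_j=\sup\big(\{s:q_j(s)\ge a\}\cup\{S^{\min}\}\big).$$

**Lemma 3 (Offline Phase).** The iteration converges pointwise to a nonincreasing solution of (3) with $q_+\le q_-$. The working range $Y=[l_-,r_+]$ is nonempty, and
$$R(\kappa,m)=-\sum_j\alpha_j\int_s^{\lambda s+U^j}w_j(x)\,dx\tag{4}$$
takes the same value for all $s\in Y$.

**Online Phase.** If $s_t\in Y$, the next level is the largest solution $y$ of
$$\begin{aligned}\text{minimize}\quad&g_t(y-\lambda s_t)+K_{s_t}(y)\\ \text{subject to}\quad&y\in Y,\quad y-\lambda s_t\in\mathcal U,\end{aligned}\tag{5}$$
where
$$K_s(y)=\begin{cases}-\int_s^yq_+(x)\,dx,&y\ge s,\\[2pt] \int_y^sq_-(x)\,dx,&y\le s.\end{cases}$$
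Thus $q_+$ is a bid curve for raising the level and $q_-$ is an ask curve for lowering it. If $s_t\notin Y$, the algorithm moves to the feasible level closest to the nearer endpoint of $Y$.

When $m^\star$ is known in advance, MMG takes $m=m^\star$ and needs no memory beyond $s_t$. In the remaining case, $\lambda<1$ and $a<0<b$, it also keeps one running average. Starting from any $m\in\mathcal M$, at times $t=2,4,8,\dots$ it resets $m$ to the projection onto $\mathcal M$ of the average of $\mu_1,\dots,\mu_{t-1}$ and repeats the offline phase.

**Example 1 (Analytical Solution for Ideal Storage).** Let the duration $n$ be an integer, and put $\beta=\Delta/(n+1+2\kappa)$. Then $Y=[0,n]$, and on $(k-1,k)$,
$$q_+=a+\beta(n+1-k),\qquad q_-=b-\beta k.$$
Substitution verifies (3), using $Q_{+-}=Q_{-+}=1/(2+2\kappa)$. The solution is unique because (3) is here the linear system of a finite absorbing chain. The spread is $q_--q_+=2\kappa\beta$, and (4) at $s=0$ gives
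$$R(\kappa,0)=\frac{\Delta}{2}\cdot\frac{1+2\kappa}{n+1+2\kappa}.\tag{6}$$

### B. Analysis of the Algorithm Performance

Let $R^\star(\kappa)=\sup_{m\in\mathcal M}R(\kappa,m)$.

**Theorem 1 (Exact Minimax Bound).** For every instance with $\kappa(P)\le\kappa$, MMG is feasible and
$$J^\star\le J^{\rm MMG}\le J_{\rm P2}+R^\star(\kappa)\le J^\star+R^\star(\kappa).$$
Conversely, the reference market with parameter $m$ has $J^\star\ge J_{\rm P2}+R(\kappa,m)$. Consequently,
$$\min_{\mathcal A}\ \sup_{(P,g):\,\kappa(P)\le\kappa}\big(J^{\mathcal A}-J_{\rm P2}\big)=\sup_{(P,g):\,\kappa(P)\le\kappa}\big(J^\star-J_{\rm P2}\big)=R^\star(\kappa),\tag{7}$$
where $\mathcal A$ ranges over policies that see only the realized cost functions. When $m^\star$ is known in advance, $R^\star(\kappa)=R(\kappa,m^\star)$.

**Remark 1 (Meaning of Optimality).** No algorithm has a smaller guarantee relative to **P2** on this class, even if it is told the model and observes $\omega_t$. The optimality in (7) concerns the gap to $J_{\rm P2}$. Lower bounds on the gap to $J^\star$ are given in the next subsection.

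**Remark 2 (Sizing).** For an ideal storage of integer duration, the bound (6) is at most $\varepsilon\Delta/2$ exactly when $n\ge(1+2\kappa)(1/\varepsilon-1)$. Correlation thus multiplies the capacity threshold by $1+2\kappa$, whatever the number of states.

### C. Performance on a Given Chain

We now fix $P$ and an ideal storage of duration $n>2$. The worst-case sub-optimality of a policy on this chain is
$$\mathcal E_P(\mathcal A)=\sup_g\big(J^{\mathcal A}-J^\star\big).$$
With the parameters recommended in [1], OMG minimizes $g_t(u)-q(s_t)u$ over $[-1,1]$, where $q(s)=b-\Delta(s-1)/(n-2)$.

A lower bound on $\mathcal E_P$ requires some restriction on the policy, since an infinite horizon leaves time to learn the model.

**Definition 2.** A feasible adapted policy is a *price-curve policy* if there is a nonincreasing function $\sigma:[a,b]\to[0,n]$ such that
$$(\sigma(p_t)-s_t)\,u_t\ge0$$
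on every instance with linear costs $g_t(u)=p_tu$. The curve may depend on $P$ and $n$, but not on $g$.

Such a policy never starts a move away from the target level $\sigma(p_t)$. It may idle, randomize and use history. OMG is an example, with $\sigma=q^{-1}$. So is MMG, with $\sigma(p)=\sup(\{s:q_+(s)\ge p\}\cup\{0\})$.

**Theorem 2 (Sub-Optimality on Each Chain).** For every $P$ and $g$,
$$J^{\rm OMG}\le J_{\rm P2}+\frac{\Delta}{n-2}\Big(\frac12+\theta\Big).\tag{8}$$
For every $P$ and every sequence of price-curve policies $\mathcal A_n$,
$$\liminf_{n\to\infty}\frac n\Delta\,\mathcal E_P(\mathcal A_n)\ \ge\ \max\Big\{\frac12+\theta_0,\ \frac{\theta-19}{108}\Big\}\ \ge\ \frac1{147}\Big(\frac12+\theta\Big).\tag{9}$$

**Remark 3 (Reversible Chains).** If $P$ is reversible with nonnegative eigenvalues, (8) and (9) have the same leading constant. OMG is then asymptotically minimax among price-curve policies, although it knows nothing about $P$. The reference chain is of this type and has $\theta=\kappa$. Hence, to leading order, (6) is also the least worst-case gap to $J^\star$ that a price-curve policy can achieve over all chains with $\kappa(P)\le\kappa$.

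**Remark 4 (Cycles).** Heavy-traffic queueing results suggest that only the asymptotic variance of the input should matter [15]. Its largest value here is $1+2\theta_0$. However, a deterministic cycle of length $\tau$ divisible by four has $\theta_0=0$ and $\theta=\tau/8$ (Section IV). Every price-curve policy therefore suffers a worst-case loss of order $\Delta\tau/n$ that the variance does not detect.

## IV. Numerical Examples

We evaluate the bounds for an ideal storage with $n=20$, the duration in the wind farm example of [1]. The bound of [1] is then $\frac{\Delta}{36}\mathbb E[\Delta T^2]/\mathbb E[\Delta T]$. The last three columns are in units of $\Delta$ and come from the formulas, not from simulation.

| Chain | $\mathbb E[\Delta T^2]/\mathbb E[\Delta T]$ | $\theta$ | $\kappa$ | OMG, [1] | OMG, (8) | MMG, (6) |
|---|---|---|---|---|---|---|
| One state (i.i.d.) | 1 | 0 | 0 | 0.028 | 0.028 | 0.024 |
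| $P=(I+\Pi)/2$, 100 equally likely states | 397 | 1 | 1 | 11.03 | 0.083 | 0.065 |
| Cycle of length 24 | 24 | 3 | 11.5 | 0.667 | 0.194 | 0.273 |

By (2), never using the storage has a gap of at most $\Delta/2$. The return-time bound is thus vacuous in both correlated cases. The last row also shows that a bound for one chain can be smaller than the minimax bound for its class.

In the second row, $N=I-\Pi$. For the cycle, $N_{ij}=(\tau+1-2d)/(2\tau)$ when $j$ is $d\in\{1,\dots,\tau\}$ steps ahead of $i$, which gives $\kappa=(\tau-1)/2$. If $v\in\mathcal B$, then $z=Nv$ satisfies $z_i=v_{i+1}+z_{i+1}$. Squaring and averaging gives $\langle v,z\rangle=-\langle v,v\rangle/2$, so $\theta_0=0$.

Neighboring values of $z$ differ by at most one, and deleting a vertex leaves a cycle connected. The sorted values therefore satisfy $z_{(k+2)}-z_{(k)}\le1$. Their mean distance to a median is at most $\tau/8$, with equality for a triangular wave. Identity (10) below then gives $\theta=\tau/8$.

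## V. Conclusion

Return times can greatly overstate the effect of correlation on storage control. For a given mixing time, the best guarantee relative to the relaxation is determined by a two-state problem, and a modified greedy algorithm attains it. For a given chain and a large ideal storage, the sub-optimality of price-curve policies is governed by $\theta$.

Two questions remain open. i) We have not optimized the constant $1/147$, and we do not know the exact leading constant when $\theta>\theta_0$. ii) Theorem 2 is limited to ideal storage, and its counterpart with dissipation is unknown.

## Appendix A: Proofs of the Minimax Bound

We first establish the facts in Section II. If $c$ is a $\pi$-median of a function $z$, some $e\in\mathcal B$ satisfies $e\cdot(z-c)=|z-c|$. Indeed, take the sign of $z-c$ and balance the mean on $\{z=c\}$. It follows that
$$\max_{u\in\mathcal B}\langle u,z\rangle=\mathbb E_\pi|z-c|.\tag{10}$$

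*Proof of Lemma 1.* The definition of $N$ gives $N\mathbf 1=0$, $\pi^\top N=0$ and $N=P-\Pi+PN$. Hence $z=P(v-m+z)$. Moreover,
$$z_i=\sum_j(N_{ij}+\kappa\pi_j)(v_j-m).$$
The weights are nonnegative and sum to $\kappa$. This proves part 1, and applied to $[-1,1]$ it gives $\theta\le\kappa(P)$. The inequalities $0\le\theta_0\le\theta$ are immediate.

For $u,v\in\mathcal B$, put $y=v+Nv$, so that $Py=Nv$ and $y-Py=v$. Let $T_j\ge0$ be the hitting time of the reference state $j$. Optional stopping gives $y_i-y_j=\mathbb E_i\sum_{t<T_j}v(\omega_t)$. Therefore
$$\langle u,Nv\rangle=\langle u,P(y-y_j)\rangle\le\mathbb E_\pi T_j=\frac{\mathbb E[\Delta T(\Delta T-1)]}{2\,\mathbb E[\Delta T]},$$
where the last equality is the renewal-reward formula. This completes part 2.

In part 3, $N$ is self-adjoint and positive semidefinite, so the Cauchy–Schwarz inequality gives $\theta\le\theta_0$. ∎

*Proof of Lemma 2.* The function $\Phi$ is convex on $\mathcal U$ and is minimized at $\mathbb E\mu_1$, which identifies $m^\star$.

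For any feasible policy, conditioning on $(\omega_t,\xi_t)$ and applying Jensen's inequality gives $\mathbb Eg_t(u_t)\ge\Phi(\mathbb Eu_t)$. The average cost over $T$ periods is thus at least $\Phi(T^{-1}\sum_t\mathbb Eu_t)$. By the dynamics, this argument is within $O(1/T)$ of $\mathcal M$. By (1), $\mathcal M$ lies in the interior of $\mathcal U$, where $\Phi$ is continuous. ∎

We next analyze the reference market.

*Proof of Lemma 3.* The update (3) is order preserving and takes values in $[\lambda a,\lambda b]$. Its iterates therefore increase to a fixed point. It maps nonincreasing curves to nonincreasing curves. On such curves it also preserves $q_+\le q_-$, since the updated difference $q_--q_+$ equals
$$\lambda\rho\,\big[w_-(\lambda s+U^-)-w_+(\lambda s+U^+)\big]\ge0.$$

If $b\ge0$, then $q_-\le\lambda b\le b$ and $l_-=S^{\min}$. Otherwise $a<0$, so $q_+\ge\lambda a\ge a$ and $r_+=S^{\max}$. In both cases,
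$$l_+\le l_-\le r_+\le r_-.\tag{11}$$

Let $h_j$ be an antiderivative of $-q_j$ on $\mathcal S$. It is convex. For real $x$, define
$$H_j(x)=\min_{y\in\mathcal S}\{h_j(y)+\ell(y-x)\}.\tag{12}$$
The objective has slope $a-q_j(y)$ for $y<x$ and $b-q_j(y)$ for $y>x$. The projection of $x$ onto $[l_j,r_j]$ is therefore a minimizer. It follows that $H_j=h_j$ on $Y$, and that $H_j'=-w_j$ almost everywhere.

By (3), the Lipschitz function $\sum_jQ_{ij}H_j(\lambda s+U^j)-h_i(s)$ has zero derivative almost everywhere, so it equals a constant $R_i$. Adding $c$ to $h_+$ changes $R_+-R_-$ by $(\rho-1)c$. We can thus normalize the antiderivatives so that, for a single constant $R$,
$$h_i(s)+R=\sum_jQ_{ij}H_j(\lambda s+U^j),\qquad s\in\mathcal S,\quad i\in\{+,-\}.\tag{13}$$
Averaging (13) with the stationary weights $\alpha_i$ gives
$$R=\sum_j\alpha_j\big[H_j(\lambda s+U^j)-h_j(s)\big].$$
For $s\in Y$, this is (4). ∎

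Put $V=\sum_j\alpha_jh_j$ and $L=\max(|a|,|b|)$. The function $V$ is $L$-Lipschitz.

**Lemma 4 (Decomposition of the Value Functions).** There is a function $D:Y\to[-L,L]$ such that, for $s\in Y$ and $j\in\{+,-\}$,
$$H_j(\lambda s+U^j)-h_j(s)=R+D(s)(U^j-m),\tag{14}$$
$$h_j(s)=V(s)+\kappa(U^j-m)D(s).\tag{15}$$

*Proof.* Let $A_j=H_j(\lambda s+U^j)-h_j(s)-R$. The two-component vectors $(A_j)$ and $(U^j-m)$ are both orthogonal to $\alpha$, so they are proportional. This defines $D(s)$ and proves (14). The bound on $D$ follows from
$$D(s)(U^+-U^-)=-\int_s^{\lambda s+U^+}w_+-\int_{\lambda s+U^-}^sw_-.$$
Substituting the form of $Q$ into (13) gives $h_j=\rho(h_j+A_j)+(1-\rho)V$. Since $\rho/(1-\rho)=\kappa$, this is (15). ∎

**Lemma 5 (One-Step Inequality).** Let $s\in Y$. Let $s'$ solve (5) for a cost $g$, and put $u=s'-\lambda s$. For all $v\in\mathcal U$ and all $z\in[\kappa(U^--m),\kappa(U^+-m)]$,
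$$g(u)+V(s')-V(s)+z\big(D(s')-D(s)\big)\le g(v)+R+D(s)(v-m).\tag{16}$$

*Proof.* Since $q_+\le q_-$, we have
$$K_s(y)=\max_j\,[h_j(y)-h_j(s)].$$
Thus $K_s$ is convex. By (15), the left side of (16) is at most $g(u)+K_s(s')$.

Let $y_+=\min(\lambda s+U^+,r_+)$ and $y_-=\max(\lambda s+U^-,l_-)$. By (1) and (11), $y_j$ attains the minimum in $H_j(\lambda s+U^j)$ and is feasible for (5). Also $y_-\le s\le y_+$, so $K_s(y_j)=h_j(y_j)-h_j(s)$.

Write $v=\sum_j\nu_jU^j$ as a convex combination. The point $\hat y=\sum_j\nu_jy_j$ is feasible for (5). Optimality of $s'$, inequality (2), and convexity of $\ell$ and $K_s$ give
$$\begin{aligned}g(u)+K_s(s')&\le g(v)+\ell(\hat y-\lambda s-v)+K_s(\hat y)\\&\le g(v)+\sum_j\nu_j\big[\ell(y_j-\lambda s-U^j)+h_j(y_j)-h_j(s)\big]\\&=g(v)+\sum_j\nu_j\big[H_j(\lambda s+U^j)-h_j(s)\big].\end{aligned}$$
By (14), the last expression is the right side of (16). ∎

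*Proof of Theorem 1, Feasibility.* By (1), $y=s_t$ is feasible for (5) whenever $s_t\in Y$. Outside $Y$, (1) allows a move toward $Y$ of a length bounded below uniformly in $s_t$ and $m$. The level therefore enters $Y$ within a bounded number of periods and stays there until $m$ is reset. ∎

*Proof of Theorem 1, Performance.* Fix a rule $v_t=v(\omega_t,\xi_t)\in\mathcal U$ with mean $m^\star$. Put $\bar v_i=\mathbb E[v_t\mid\omega_t=i]$ and $z_t=(N\bar v)(\omega_t)$. By Lemma 1,
$$\eta_t=v_t-m^\star+z_t-z_{t-1}$$
satisfies $\mathbb E[\eta_t\mid\mathcal F_{t-1}]=0$.

Consider a stretch of time between resets of $m$. By Lemma 1, $\tilde z_t=z_t+\kappa(m^\star-m)$ lies in the interval required by Lemma 5. Define
$$\Psi_t=V(s_{t+1})+\tilde z_tD(s_{t+1}).$$
Whenever $s_t\in Y$, inequality (16) with $v=v_t$ and $z=\tilde z_t$ becomes
$$g_t(u_t)-g_t(v_t)+\Psi_t-\Psi_{t-1}\le R(\kappa,m)+D(s_t)(m^\star-m)+D(s_t)\eta_t.$$
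Both $s_t$ and the current parameter $m=m_t$ are $\mathcal F_{t-1}$-measurable, so the last term contributes zero in expectation.

The $\Psi$ terms telescope within each stretch. Together with the periods spent outside $Y$, they contribute a uniformly bounded amount per stretch. There are $O(\log T)$ stretches up to time $T$, and hence
$$\mathbb E\sum_{t\le T}g_t(u_t)\le T\,\mathbb Eg_1(v_1)+\sum_{t\le T}\mathbb E\big[R(\kappa,m_t)+L|m_t-m^\star|\big]+O(\log T).$$
Either $m_t\equiv m^\star$, or $\mathbb E|m_t-m^\star|\to0$ by the ergodic theorem. Divide by $T$, let $T\to\infty$, and take the infimum over $v$. This gives $J^{\rm MMG}\le J_{\rm P2}+R^\star(\kappa)$. When $m_t\equiv m^\star$, it gives the same bound with $R(\kappa,m^\star)$. ∎

*Proof of Theorem 1, Lower Bound.* Consider any adapted policy in the reference market. When $\omega_t=j$, we have $g_t(u_t)-g_t(U^j)=\ell(u_t-U^j)$. By (12),
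$$g_t(u_t)-g_t(U^j)+h_j(s_{t+1})\ge H_j(\lambda s_t+U^j).$$
By (13), the conditional mean of the right side given $\mathcal F_{t-1}$ is $h_{\omega_{t-1}}(s_t)+R$. Summing over $t$ yields
$$J^\star\ge\mathbb Eg_1(U^{\omega_1})+R\ge\Phi(m)+R\ge J_{\rm P2}+R(\kappa,m).$$
Combined with the performance bound, this proves (7). When $m^\star$ is known in advance, the two bounds also give $R(\kappa,m)\le R(\kappa,m^\star)$ for every $m$. ∎

## Appendix B: Proofs for a Given Chain

*Proof of Theorem 2, Upper Bound.* OMG is feasible because it takes $u=1$ when $s<1$ and $u=-1$ when $s>n-1$. Put $\beta=\Delta/(n-2)$ and $\hat s_t=-q(s_t)/\beta$, so that $\hat s_{t+1}=\hat s_t+u_t$.

Fix a mean-zero rule $v_t=v(\omega_t,\xi_t)\in[-1,1]$, and define $\bar v\in\mathcal B$ as above. Let $z_t=(N\bar v)(\omega_t)-c$, where $c$ is a median of $N\bar v$. Then $\mathbb E[v_t+z_t\mid\mathcal F_{t-1}]=z_{t-1}$, and $\mathbb E|z_t|\le\theta$ by (10).

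The choice made by OMG satisfies $g_t(u_t)+\beta\hat s_tu_t\le g_t(v_t)+\beta\hat s_tv_t$. With $\Psi_t=\hat s_{t+1}^2/2+\hat s_{t+1}z_t$, it follows that
$$g_t(u_t)+\beta\Psi_t\le g_t(v_t)+\beta\Big[\frac{\hat s_t^2}2+\hat s_t(v_t+z_t)+\frac12+|z_t|\Big].$$
The first two terms in brackets have total mean $\mathbb E\Psi_{t-1}$. Summing over $t$ and optimizing over $v$ proves (8). ∎

If all prices of a linear instance lie in an interval of length $d>0$, OMG can be run with that interval in place of $[a,b]$. Therefore
$$J^\star\le J_{\rm P2}+\frac{d}{n-2}\Big(\frac12+\theta\Big).\tag{17}$$
Both lower bounds below use instances with $d\to0$, for which $J^\star\le J_{\rm P2}+o(1/n)$.

*Proof of Theorem 2, Lower Bound $\frac12+\theta_0$.* Let $\bar v\in\mathcal B$ attain $\theta_0$. Use $\xi_t$ to draw $v_t\in\{-1,1\}$ with conditional mean $\bar v(\omega_t)$. Put $z_t=(N\bar v)(\omega_t)$ and $\kappa=\kappa(P)$, so that $|z_t|\le\kappa$. The martingale differences $\eta_t=v_t+z_t-z_{t-1}$ have
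$$\mathbb E\eta_t^2=\mathbb E(v_t+z_t)^2-\mathbb Ez_{t-1}^2=1+2\theta_0.$$

Split $[a,b]$ into $k=\lceil\sqrt n\rceil$ intervals of length $2\gamma=\Delta/k$. On one of them, say $[p_0-\gamma,p_0+\gamma]$, the curve $\sigma$ falls by at most $n/k$. Take prices $p_t=p_0-\gamma v_t$. The rule $v_t$ shows that $J_{\rm P2}\le-\gamma$. For any operation $u_t\in[-1,1]$,
$$p_tu_t=p_0u_t-\gamma+\gamma|u_t-v_t|.\tag{18}$$

Let $C=[\sigma(p_0+\gamma)-1,\ \sigma(p_0-\gamma)+1]$, with midpoint $c$. By Definition 2, the level never leaves $C$ once inside, and it can only approach $C$ from outside. Let $\tilde s_t$ be the projection of $s_t$ onto $C$, and put $\tilde u_t=\tilde s_{t+1}-\tilde s_t$. Then $\sum_t|u_t-\tilde u_t|\le n$.

Define $X_t=\tilde s_{t+1}-c+z_t$ and $e_t=\tilde u_t-v_t$. We have
$$|X_t|\le\frac n{2k}+1+\kappa,\qquad |e_t|\le2,\qquad X_{t-1}+\eta_t=X_t-e_t.$$
Squaring the last identity and taking expectations gives
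$$1+2\theta_0\le\mathbb EX_t^2-\mathbb EX_{t-1}^2+\Big(\frac nk+4+2\kappa\Big)\mathbb E|e_t|.$$
Average over $t$ and use (18), noting that the partial sums of $u_t$ are bounded. This yields
$$J^{\mathcal A_n}-J_{\rm P2}\ge\frac{\Delta\,(\frac12+\theta_0)}{n+k(4+2\kappa)}.$$
Since $k=o(n)$, (17) gives the claim. ∎

*Proof of Theorem 2, Lower Bound $(\theta-19)/108$.* We may assume $\theta>19$. Let $u^\circ,v\in\mathcal B$ attain $\theta$. Put $y=v+Nv-c$, with $c$ chosen so that zero is a median of $y$. Then
$$y-Py=v,\qquad \bar y:=\mathbb E_\pi|y|\ge\langle u^\circ,y\rangle\ge\theta-1.$$

*Step 1: The instance.* Set $y_t=y(\omega_t)$, $\gamma=\Delta/(36n)$ and $r=\gamma\|y\|_\infty$. For large $n$, take prices $p_t=p_0-\gamma y_t$ with $p_0\in[a+r,b-r]$. By (10), $J_{\rm P2}\le-\gamma\bar y$. By (17),
$$J^\star\le-\gamma\bar y+O(n^{-2}).\tag{19}$$

Since $\sigma$ is monotone with values in $[0,n]$, for $|\delta|\le r$ we have
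$$\int_{a+r}^{b-r}|\sigma(p-\delta)-\sigma(p)|\,dp\le n|\delta|.$$
We can therefore choose $p_0$ so that $d_t=|\sigma(p_t)-\sigma(p_0)|$ satisfies
$$\mathbb Ed_t\le\frac{n\gamma\bar y}{\Delta-2r}=\frac{\bar y}{36}+o(1).\tag{20}$$

*Step 2: A potential function.* Write $[x]_c$ for the projection of $x$ onto $[-c,c]$. For real $y$ and $x$, define
$$F(y,x)=3x^2-\frac{y^2}{12}-\int_0^y[x]_{|\zeta|/6}\,d\zeta.$$
Its partial derivatives satisfy
$$F_y=-\frac y6-[x]_{|y|/6},\qquad F_x+y=6x+[y]_{6|x|}.$$
The map $y\mapsto[x]_{|y|/6}$ is $\frac16$-Lipschitz, so $F$ is concave in $y$ and $|F_y|\le|y|/3$. Also, $F_x+y$ lies between $0$ and $12x$.

*Step 3: The drift.* Let $x_t=s_t-\sigma(p_0)$. By Definition 2, $u_t>0$ implies $x_t\le d_t$, and $u_t<0$ implies $x_t\ge-d_t$. Since $|u_t|\le1$, in all cases
$$y_tu_t+F(y_t,x_{t+1})-F(y_t,x_t)=\int_{x_t}^{x_t+u_t}\big(F_x(y_t,x)+y_t\big)\,dx\le12d_t+6.$$
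Concavity in $y$ and $\mathbb E[y_{t+1}-y_t\mid\mathcal F_t]=-v(\omega_t)$ give
$$\mathbb E\big[F(y_{t+1},x_{t+1})\mid\mathcal F_t\big]\le F(y_t,x_{t+1})+|y_t|/3.$$

For fixed $n$, the values $F(y_t,x_t)$ are bounded. Adding the last two displays, averaging over $t$ and using (20), we obtain
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E[y_tu_t]\le\frac23\bar y+6+o(1).$$
Thus $J^{\mathcal A_n}\ge-\gamma(\frac23\bar y+6+o(1))$. With (19),
$$\frac n\Delta\big(J^{\mathcal A_n}-J^\star\big)\ge\frac{\bar y-18}{108}-o(1)\ge\frac{\theta-19}{108}-o(1).$$

The last inequality in (9) follows from the first term of the maximum when $\theta\le73$, and from the second when $\theta\ge73$. ∎
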